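\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Cr}{\mathcal C}
\newcommand{\TBB}{\mathcal T_{BB}}
\newcommand{\uh}{\hat u}
\newcommand{\ph}{\hat p}
\newcommand{\qh}{\hat q}
\newcommand{\Psih}{\hat\Psi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[Optimality conditions with rough potentials]{No-gap optimality conditions for the bilinear Schr\"odinger equation with rough potentials;\\ the threshold $3/2$}
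\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study tracking problems for the Schr\"odinger equation with Dirichlet conditions and $H^1_0$ data. A scalar, box constrained control multiplies a potential $b$ and enters the cost linearly. The reference control is assumed to have finitely many arcs, and to satisfy strict complementarity and a Legendre type inequality at degenerate bang-bang switchings. For $b\in W^{2,\infty}_0$, Aronna, Bonnans and Kr\"oner related quadratic growth in the Goh norm to coercivity of the second variation. We prove that coercivity, with a term added at each switching, is equivalent to quadratic growth, both $L^1$-locally and in the strong sense, for all $b\in C^s$ with $s>3/2$, and for potentials with kinks along $C^2$ hypersurfaces. The exponent is sharp: coercivity does not imply strong optimality if $s=3/2$, nor weak optimality if $s<3/2$. For every Lipschitz $b$ the equivalence holds once the state and costate errors are added to the Goh norm. For positive Lipschitz $b$, every control with finitely many bang and singular arcs is optimal for suitable targets.
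\end{abstract}

\maketitle

\section{Introduction}

This paper determines how much H\"older regularity of the control potential is needed for the no-gap second order theory of the bilinear Schr\"odinger equation, and shows how to modify the theory below that regularity.

Given $T>0$, an open set $\Omega\subset\RR^n$ and a real function $b$ on $\Omega$, the wave function $\Psi$ obeys
\begin{equation}\label{intro-eq}
\dot\Psi-i\Delta\Psi+iu(t)b(x)\Psi=f,\qquad \Psi|_{\partial\Omega}=0,\qquad \Psi(0)=\Psi_0 .
\end{equation}
For $\alpha_1\in\RR$ and $u_m<u_M$, the problem is
\begin{equation}\label{P}\tag{P}
\left\{\begin{aligned}
&\min\ F(u):=\alpha_1\int_0^Tu\dd t+\frac12\int_0^T\|\Psi-\Psi_d\|^2\dd t+\frac12\|\Psi(T)-\Psi_{dT}\|^2,\\
&u\in\Uad:=\{u\in L^\infty(0,T):\ u_m\le u\le u_M\text{ a.e.}\},
\end{aligned}\right.
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega;\CC)$. Since the cost has no term in $u^2$, a solution $\uh$ may have both bang and singular arcs. The growth of $F$ near $\uh$ is then measured by the squared \emph{Goh norm} $\|w\|_2^2+w(T)^2$, where $w(t)=\int_0^t(u-\uh)\dd s$.

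For ordinary differential equations this approach goes back to Kelley \cite{Kel}, Goh \cite{Goh} and Dmitruk \cite{Dmi}. Bang-singular extremals are treated by Aronna et al.\ \cite{ABDL}, and their strong optimality by Poggiolini and Stefani \cite{PS}. Bonnans \cite{Bon} brought the method to parabolic equations. Aronna, Bonnans and Kr\"oner extended it to semigroups \cite{ABKreal} and to problem \eqref{P} \cite{ABK}. Their main result on \eqref{P}, \cite[Thm.~7.7]{ABK}, concerns controls with finitely many arcs, strict complementarity, and a positive Legendre coefficient at all bang-bang switchings. It states that coercivity of the second variation in the Goh norm is equivalent to quadratic growth in an $L^1$ neighbourhood. It requires $b\in W^{2,\infty}_0(\Omega)$, so that the commutator $[\Delta,b]$ maps $H^1_0$ into $L^2$.

Our contribution is a theory in which this commutator takes values only in $H^{-1}$. We keep $H^1_0$ data and the structural hypotheses of \cite{ABK}, except that the sign condition is needed only at degenerate switchings, and we add the usual switching terms to the second variation. We prove the following.
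\begin{enumerate}
\item If $b\in C^s$ with $s>3/2$, or if $b$ has kinks along $C^2$ hypersurfaces in the sense of \eqref{kink}, then coercivity in the Goh norm is equivalent to quadratic growth in an $L^1$ neighbourhood. It is also equivalent to quadratic growth among all controls whose \emph{state} is close to the reference state (Theorem \ref{thm:main}). No boundary condition is imposed on $b$, and $\Omega$ is arbitrary. In \cite{ABK} strong optimality is obtained only when the cost contains a term in $u^2$.
\item The exponent $3/2$ is sharp. For some $b\in C^{3/2}$, coercivity holds at a control that is not a strong solution. For some $b\in\bigcap_{s<3/2}C^s$, it holds at a control that is not even a local solution in $L^\infty$ (Theorem \ref{thm:sharp}).
\item For every Lipschitz $b$, the equivalences in (1) hold after the $L^2$ errors of the state and the costate are added to the Goh norm (Theorem \ref{thm:main}).
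\item If $b$ is Lipschitz and positive, $f=0$, $\alpha_1=0$ and $\Psi_0\ne0$, then every control with finitely many arcs is the unique solution of \eqref{P} for suitable targets, and satisfies all our hypotheses (Proposition \ref{prop:exist}). So singular arcs do occur. This question was examined numerically in \cite[Sec.~8]{ABK}.
\end{enumerate}
We do not know whether coercivity in the Goh norm implies $L^1$-local growth when $s=3/2$.

We do not apply the Goh transform to the quadratic form, and we use no compact embedding. The second variation is instead written as an integral form on measures, with a kernel that factorizes on each side of the diagonal. The factorization controls the interactions between arcs, and the sign of the variations controls the boundary arcs.

Several ingredients have antecedents. The switching terms belong to the bang-bang theory of Milyutin and Osmolovskii \cite{MO} and Agrachev et al.\ \cite{ASZ}. Measures serve as critical directions in Christof and Wachsmuth \cite{CW}; for bilinear bang-bang problems see Casas et al.\ \cite{CWW}. The continuity of the state under weak convergence of the control is due to Ball et al.\ \cite{BMS}. In controllability theory, expansions of the one-dimensional Schr\"odinger equation in terms of the primitive of the control appear in Bournissou \cite{Bou1} and in Beauchard et al.\ \cite{BMP}. The latter treat, by Fourier methods, a kernel that cannot be differentiated twice, arising from $H^2$ potentials with Neumann conditions. The idea that oscillating controls can make a cubic term overcome a coercive quadratic one is found in Beauchard and Marbach \cite{BM} and Bournissou \cite{Bou2}.

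Section \ref{sec:abs} sets up the abstract problem, and Section \ref{sec:first} gives the first order conditions. Section \ref{sec:exp} contains the second order expansion. Necessary and sufficient conditions are proved in Section \ref{sec:soc} and applied to \eqref{intro-eq} in Section \ref{sec:appl}. Section \ref{sec:ex} contains the counterexamples and the construction of singular arcs.

\section{The abstract control problem in a unitary setting}\label{sec:abs}

\subsection{Spaces and commutators}
Let $H$ be a complex Hilbert space, with norm $\|\cdot\|$ and scalar product $\la\cdot,\cdot\ra$ linear in the first argument. Let $A\ge0$ be self-adjoint. The spaces $V$ and $V_{1/2}$ are the domains of $(1+A)^{1/2}$ and $(1+A)^{1/4}$, normed by $\|(1+A)^{1/2}y\|$ and $\|(1+A)^{1/4}y\|$. With their antiduals they form the chain $V\subset V_{1/2}\subset H\subset V_{1/2}^*\subset V^*$, whose pairings are also written $\la\cdot,\cdot\ra$. The spectral theorem gives
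\begin{equation}\label{interp}
|(y,y')_{V_{1/2}}|\le\|y\|\,\|y'\|_V,\qquad \|y\|_{V_{1/2}^*}^2\le\|y\|\,\|y\|_{V^*}.
\end{equation}
We put $a(y,y'):=\la A^{1/2}y,A^{1/2}y'\ra$. We abbreviate $C([0,T];V)$ to $C(V)$, and similarly for other spaces. The norms of $L^2(0,T)$ and $L^2(0,T;H)$ are both denoted by $\|\cdot\|_2$.

The control operator $B$ is bounded and self-adjoint on $H$, and bounded on $V$. By duality it is bounded on $V^*$. The commutator $M:=i[A,B]\in\mathcal L(V,V^*)$ has the Hermitian form
\[
m(y,y'):=\la My,y'\ra=i\big(a(By,y')-a(y,By')\big).
\]
Our \emph{standing assumptions} are
\begin{gather}
|m(y,y')|\le C\big(\|y\|_V\|y'\|+\|y\|\,\|y'\|_V\big)\quad\text{for all }y,y'\in V,\label{L}\\
\Psi_0,\Psi_{dT}\in V,\qquad f,\Psi_d\in L^1(V)\cap C(H).\label{data}
\end{gather}
Some statements use, in addition, one of the two hypotheses below.

\smallskip\noindent
\textbf{(H1)} $B=\sum_jB_j$, where the $B_j$ are self-adjoint and commute with $B$. There are $\eps_j>0$ and $N_j\ge1$ with $\sum_j\eps_jN_j^{1/2}<\infty$ such that $B_j$ has norm at most $\eps_j$ on $H$ and on $V$, and $M_j:=i[A,B_j]$ satisfies
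\[
|\la M_jy,y'\ra|\le\eps_j\big(\|y\|_V\|y'\|+\|y\|\min\{\|y'\|_V,N_j\|y'\|\}\big).
\]
\textbf{(H2)} $\sup_{\lambda\in\RR}\|(A-\lambda-i)^{-1}M\|_{\mathcal L(V,H)}<\infty$.

\smallskip
Hypothesis (H1) will cover H\"older potentials, and (H2) potentials with kinks. Resolvent bounds such as (H2) are familiar from the theory of admissible control operators \cite{TW}.

\begin{lemma}\label{lem:H1}
Let {\rm(H1)} hold and set $[y]:=(\|y\|\,\|y\|_V)^{1/2}$. Then
\begin{equation}\label{Mj}
\|M_jy\|\le2\eps_jN_j\|y\|_V,\qquad\|M_jy\|_{V^*}\le2\eps_j\|y\|_V,\qquad|m(y,y')|\le C[y][y'].
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds are immediate. For the third, since $m$ is Hermitian, we may assume $\|y\|_V\|y'\|\le\|y\|\,\|y'\|_V$. Then $\|y\|_V\|y'\|\le[y][y']$. Moreover $\|y\|\le[y]$, and the minimum in (H1) is at most $N_j^{1/2}[y']$. Summing over $j$ gives the result.
\end{proof}

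\subsection{The state equation}
For $u\in\Uad$ write $L_uy:=\dot y+i(A+uB)y$. The group $e^{-itA}$ is unitary, and $B$ is bounded, on each of $V$, $H$, $V^*$. By Picard iteration, $L_u$ has a propagator $U_u(t,s)$, $s,t\in[0,T]$. It is unitary on $H$, and on all three spaces it is strongly continuous and bounded uniformly in $u$. The state $\Psi[u]\in C(V)$ is the solution of
\[
L_u\Psi=f,\qquad\Psi(0)=\Psi_0,
\]
and we consider problem \eqref{P} for this equation. For $y,y'\in C(V)\cap W^{1,1}(V^*)$ we have the calculus rules
\begin{equation}\label{rules}
\begin{gathered}
\ddt\big(U_u(0,t)y\big)=U_u(0,t)L_uy,\qquad L_u(By)=My+BL_uy,\\
\ddt\la y,y'\ra=\la L_uy,y'\ra+\la y,L_uy'\ra.
\end{gathered}
\end{equation}
Under (H1), also $L_u(B_jy)=M_jy+B_jL_uy$.

\section{First order optimality conditions}\label{sec:first}

The costate $p=p[u]\in C(V)$ solves $L_up=\Psi_d-\Psi$ with $p(T)=\Psi(T)-\Psi_{dT}$. It is convenient to use $q=q[u]:=p-(T+1-t)\Psi$, whose equation does not involve the state:
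\[
L_uq=g:=\Psi_d-(T+1-t)f,\qquad q(T)=-\Psi_{dT}.
\]
We fix $\uh\in\Uad$, with associated $\Psih,\ph,\qh$, and write $L:=L_{\uh}$ and $U:=U_{\uh}$. For $u\in\Uad$ we always use the notation
\[
v:=u-\uh,\qquad w(t):=\int_0^tv\dd s,\qquad\delta\Psi:=\Psi[u]-\Psih,
\]
and define $\delta p$, $\delta q$ in the same way. The switching function is
\[
\Lambda:=\alpha_1+\Im\la B\Psih,\ph\ra=\alpha_1+\Im\la B\Psih,\qh\ra.
\]
It is of class $C^1$ by \eqref{data} and \eqref{rules}.

We call $\uh$ a \emph{weak solution} if it minimizes $F$ among feasible controls close to it in $L^\infty(0,T)$. We call it a \emph{strong solution} if it minimizes $F$ among feasible controls whose states are close to $\Psih$ in $C(H)$.

\begin{proposition}
For all $u\in\Uad$,
\begin{equation}\label{exact}
F(u)-F(\uh)=\int_0^Tv\,\big(\Lambda+\Im\la B\delta\Psi,\qh\ra\big)\dd t.
\end{equation}
If $\uh$ is a weak solution, then $\uh=u_m$ a.e.\ on $\{\Lambda>0\}$ and $\uh=u_M$ a.e.\ on $\{\Lambda<0\}$.
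\end{proposition}

\begin{proof}
Since $\ddt\|\Psi\|^2=2\Re\la\Psi,f\ra$, the cost equals, up to a constant,
\[
\alpha_1\int_0^Tu\dd t-\Re\int_0^T\la\Psi,g\ra\dd t-\Re\la\Psi(T),\Psi_{dT}\ra.
\]
We have $L\delta\Psi=-ivB\Psi$, hence $\ddt\la\delta\Psi,\qh\ra=-iv\la B\Psi,\qh\ra+\la\delta\Psi,g\ra$. Integrating gives \eqref{exact}. As $\|\delta\Psi\|_{C(H)}\le C\|v\|_1$, a weak solution satisfies $\int_0^T\Lambda v\dd t\ge0$ for all $u\in\Uad$, which is the sign condition.
\end{proof}

\section{Second order expansion}\label{sec:exp}

\subsection{The second variation on measures}
Set
\[
X(t):=U(0,t)B\Psih(t),\qquad Y(t):=U(0,t)B\qh(t).
\]
By \eqref{rules}, $\dot X=U(0,t)(M\Psih+Bf)$ and $\dot Y=U(0,t)(M\qh+Bg)$. Therefore
\begin{equation}\label{XY}
X,Y\in C(V)\cap C^1(V^*).
\end{equation}
We define a symmetric kernel $K$ and the Legendre coefficient $R$, both continuous, by
\[
K(s,t):=-\Re\la X(s),Y(t)\ra\quad(s\le t),\qquad R:=\Re\big(\la X,\dot Y\ra-\la\dot X,Y\ra\big).
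\]
For finite real measures $\mu,\nu$ on $[0,T]$ let
\[
\Q(\mu,\nu):=\iint K\dd\mu\dd\nu,\qquad\Q(\mu):=\Q(\mu,\mu),\qquad w[\mu](t):=\mu([0,t]),
\]
\[
z[\mu](t):=-iU(t,0)\int_{[0,t]}X\dd\mu,\qquad\zeta[\mu](t):=iU(t,0)\int_{(t,T]}Y\dd\mu.
\]
A function $v$ is identified with the measure $v\dd t$. Then $z=z[v]$ and $\zeta=\zeta[v]$ are the linearizations of $\delta\Psi$ and $\delta q$. The squared Goh norm and its augmented version are
\[
\gamma_0(\mu):=\|w[\mu]\|_2^2+w[\mu](T)^2,\qquad\gamma_1(\mu):=\gamma_0(\mu)+\|z[\mu]\|_2^2+\|\zeta[\mu]\|_2^2.
\]
The corresponding measures of growth are
\[
D_0(u):=\gamma_0(v),\qquad D_1(u):=\gamma_0(v)+\|\delta\Psi\|_2^2+\|\delta p\|_2^2.
\]
If a sequence $\mu_l$ converges weakly$*$ to $\mu$, then $\Q(\mu_l)\to\Q(\mu)$, because $K$ is continuous. The total masses converge, and by Fubini's theorem $w[\mu_l]$, $z[\mu_l]$, $\zeta[\mu_l]$ converge weakly in $L^2$. So $\gamma_0$ and $\gamma_1$ are sequentially weakly$*$ lower semicontinuous.

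In the sequel $\omega(\ell)$ stands for various nonnegative functions, depending only on the data and on $\uh$, that tend to $0$ with $\ell$. We put $d_\tau(s,t):=\min\{|s-\tau|,|t-\tau|\}$.

\begin{lemma}\label{lem:kernel}
If $s$ and $t$ lie on the same side of $\tau$, at distance at most $\ell$ from it, then
\[
\big|K(s,t)-K(s,\tau)-K(\tau,t)+K(\tau,\tau)-R(\tau)d_\tau(s,t)\big|\le\omega(\ell)\,d_\tau(s,t).
\]
\end{lemma}

\begin{proof}
Let $s$ be the point nearer to $\tau$. The double difference of $K$ equals
\begin{align*}
&\Re\big(\la X(\tau),Y(s)-Y(\tau)\ra-\la X(s)-X(\tau),Y(t)\ra\big)&&\text{if }\tau\le s\le t,\\
&\Re\big(\la X(t),Y(\tau)-Y(s)\ra-\la X(\tau)-X(s),Y(\tau)\ra\big)&&\text{if }t\le s\le\tau.
\end{align*}
By \eqref{XY} the increments can be expanded to first order in $V^*$, while the other factors are uniformly continuous in $V$.
\end{proof}

\subsection{The Goh transform}
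Each of the four functions $y=z,\delta\Psi,\zeta,\delta q$ solves
\begin{equation}\label{four}
Ly=-ivB\phi,\qquad y(t_0)=0,
\end{equation}
with $(\phi,t_0)=(\Psih,0),(\Psi,0),(\qh,T),(q,T)$ respectively. Here $\phi$ is bounded in $C(V)$ and $L\phi$ is bounded in $L^\infty(H)$, uniformly in $u\in\Uad$. The Goh transform $\xi:=y+i(w-w(t_0))B\phi$ satisfies, in $V^*$,
\begin{equation}\label{goh}
L\xi=i(w-w(t_0))(M\phi+BL\phi),\qquad\xi(t_0)=0.
\end{equation}
In the rest of this section, $o(1)$ denotes a quantity that tends to $0$ with $\|w\|_\infty$, uniformly in $u\in\Uad$ and $t\in[0,T]$. For a sequence in $\Uad$, $\|w\|_\infty\to0$ means weak$*$ convergence to $\uh$. We set
\[
\varrho(t):=|w(t)|+|w(T)|+\|w\|_1,\qquad\text{so that}\quad\int_0^T|w|\varrho\dd t\le C\gamma_0(v).
\]

\begin{lemma}\label{lem:est}
Let $y,y'\in\{z,\delta\Psi,\zeta,\delta q\}$. Then
\begin{enumerate}
\item[(i)] $\|y\|_{C(V)}\le C\|v\|_1$ and $\|y\|_{C(V)}=o(1)$;
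\item[(ii)] $\|y(t)\|_{V^*}\le C\varrho(t)$;
\item[(iii)] under {\rm(H1)}, $|m(y(t),y'(t))|\le o(1)\varrho(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{four}. For fixed $\Phi\in C(V)$ we have $\|\int_0^tv\Phi\dd s\|_V=o(1)$. Indeed, this follows by integration by parts if $\Phi\in C^1(V)$, and by density in general. This settles $z$ and $\zeta$. Gronwall's lemma, applied to $L(\delta\Psi-z)=-ivB\delta\Psi$ and $L(\delta q-\zeta)=-ivB\delta q$, settles the other two.

(ii) This follows from \eqref{goh}.

(iii) Write $y=\sum_jy_j$, where $y_j$ solves \eqref{four} with $B_j$ in place of $B$. Then $\|y_j\|_{C(V)}\le C\eps_j$. By (i), $\phi$ tends to $\Psih$ or $\qh$ in $C(V)$, so the argument in (i) gives $\|y_j\|_{C(V)}=o(1)$ for each $j$. The Goh transform of $y_j$ and \eqref{Mj} give $\|y_j(t)\|\le C\eps_jN_j\varrho(t)$. By dominated convergence,
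\[
\sum_j[y_j(t)]\le C\varrho(t)^{1/2}\sum_j\big(\eps_jN_j\|y_j\|_{C(V)}\big)^{1/2}=o(1)\varrho(t)^{1/2}.
\]
The same holds for $y'$, and we conclude with the last bound in \eqref{Mj}.
\end{proof}

\begin{lemma}\label{lem:H2}
Under {\rm(H2)}, $\gamma_1(\mu)\le C\gamma_0(\mu)$ for all measures $\mu$.
\end{lemma}

\begin{proof}
First let $\mu=v\in L^1(0,T)$. For $y=z$, equation \eqref{goh} reads
\[
\dot\xi+iA\xi=MG+iwBf-i\uh B\xi,\qquad G:=iw\Psih.
\]
Extend $G$ by zero and put $\xi_0(t):=\int_0^te^{-i(t-s)A}MG(s)\dd s$ for $t\ge0$. The Fourier transform of $e^{-t}\xi_0$, with kernel $e^{i\lambda t}$, is $-i(A-\lambda-i)^{-1}M$ applied to that of $e^{-t}G$. By Plancherel's theorem, $\|\xi_0\|_2\le C\|G\|_{L^2(V)}\le C\|w\|_2$. Since
\[
\|\xi(t)\|\le\|\xi_0(t)\|+C\|w\|_1+C\int_0^t\|\xi\|\dd s,
\]
Gronwall's lemma gives $\|z\|_2\le C\|w\|_2$. The same argument backward in time gives $\|\zeta\|_2\le C\|w-w(T)\|_2$, because $(A-\lambda+i)^{-1}$ and $(A-\lambda-i)^{-1}$ differ by a unitary factor.

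For general $\mu$, let $v_l$ be obtained by averaging $\mu$ over $l$ equal subintervals. Then $v_l\to\mu$ weakly$*$ and $\gamma_0(v_l)\to\gamma_0(\mu)$, and we use the lower semicontinuity of $\gamma_1$.
\end{proof}

\subsection{The remainder}
The next lemma reduces the cubic terms to a single commutator term.

\begin{lemma}\label{lem:cubic}
For $y,y'\in\{z,\delta\Psi,\zeta,\delta q\}$ and $t\in[0,T]$,
\[
\int_0^tv\la By,y'\ra\dd s=-\int_0^tw\,m(y,y')\dd s+o(1)\big(\gamma_0(v)+w(t)^2\big).
\]
\end{lemma}

\begin{proof}
Let $\phi,\phi'$ be associated with $y,y'$ in \eqref{four}, and let $\hat\phi,\hat\phi'\in\{\Psih,\qh\}$ be their limits in $C(V)$. By \eqref{rules}, the left-hand side equals
\begin{equation}\label{ibp}
w(t)\la By(t),y'(t)\ra-\int_0^tw\big\{m(y,y')-iv\la B^2\phi,y'\ra+iv\la y,B^2\phi'\ra\big\}\dd s.
\end{equation}
By Lemma \ref{lem:est}(i)--(ii), the first term is $o(1)|w(t)|\varrho(t)$, which has the required size. By symmetry it remains to estimate $\int_0^twv\la B^2\phi,y'\ra\dd s$.

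Fix $\eps>0$. Choose $\psi$ with $U(0,\cdot)\psi\in C^1(V)$ and $\|\psi-B^2\hat\phi\|_{C(V)}\le\eps$. Then choose $c\in C^1([0,T];\CC)$ uniformly within $\eps$ of $i\la\psi,B\hat\phi'\ra$. By Lemma \ref{lem:est}(ii), replacing $B^2\phi$ by $\psi$ changes the integral by at most $C(\eps+o(1))\gamma_0(v)$. The function $\sigma:=\la\psi,y'\ra$ is $o(1)$, and
\[
\dot\sigma=\la L\psi,y'\ra+iv\la\psi,B\phi'\ra,\qquad\text{so}\quad|\dot\sigma-vc|\le C\eps+o(1).
\]
Two integrations by parts give
\[
\int_0^twv\sigma\dd s=\Big(\frac{w^2\sigma}2-\frac{w^3c}6\Big)(t)+\frac16\int_0^tw^3\dot c\dd s-\frac12\int_0^tw^2(\dot\sigma-vc)\dd s.
\]
This is bounded by $(C\eps+o(1))(\gamma_0(v)+w(t)^2)$, with $C$ independent of $\eps$. As $\eps$ is arbitrary, the result follows.
\end{proof}

\begin{proposition}\label{prop:exp}
For $u\in\Uad$,
\begin{equation}\label{expansion}
F(u)=F(\uh)+\int_0^T\Lambda v\dd t+\frac12\Q(v)+\mathcal R,\qquad\mathcal R:=\Im\int_0^Tv\la B\delta\Psi,\zeta\ra\dd t.
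\end{equation}
We have $|\mathcal R|\le C\|v\|_1^3$ and $\mathcal R=o(1)\gamma_1(v)$. Under {\rm(H1)}, $\mathcal R=o(1)\gamma_0(v)$. Finally, $C^{-1}\gamma_1(v)\le D_1(u)\le C\gamma_1(v)$ when $\|w\|_\infty$ is small.
\end{proposition}

\begin{proof}
Let $\eta:=\delta\Psi-z$, so that $L\eta=-ivB\delta\Psi$. The definition of $K$ gives $\Im\int_0^Tv\la Bz,\qh\ra\dd t=\frac12\Q(v)$. Since $\la\eta,\zeta\ra$ vanishes at $0$ and $T$, integrating its derivative gives
\[
\int_0^Tv\la B\eta,\qh\ra\dd t=\int_0^Tv\la B\delta\Psi,\zeta\ra\dd t.
\]
So \eqref{expansion} follows from \eqref{exact}. The first bound on $\mathcal R$ follows from Lemma \ref{lem:est}(i). The bound under (H1) follows from Lemmas \ref{lem:cubic} and \ref{lem:est}(iii).

In general, \eqref{L} and Lemmas \ref{lem:est}(i) and \ref{lem:cubic} yield
\begin{equation}\label{cubic2}
\Big|\int_0^tv\la By,y'\ra\dd s\Big|\le o(1)\big(\gamma_0(v)+w(t)^2+\|y\|_2^2+\|y'\|_2^2\big).
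\end{equation}
As $\la B\delta\Psi,\delta\Psi\ra$ is real, $\|\eta(t)\|^2=-2\Im\int_0^tv\la B\delta\Psi,z\ra\dd s$. We apply \eqref{cubic2}, integrate in $t$ and absorb $\|\eta\|_2^2$, obtaining $\|\delta\Psi-z\|_2^2=o(1)\gamma_1(v)$. Likewise $\|(\delta q-\zeta)(t)\|^2=2\Im\int_t^Tv\la B\delta q,\zeta\ra\dd s$, and \eqref{cubic2} at $t$ and at $T$ gives $\|\delta q-\zeta\|_2^2=o(1)\gamma_1(v)$. Now \eqref{cubic2} at $T$ shows that $\mathcal R=o(1)\gamma_1(v)$. The last assertion follows since $\delta p=\delta q+(T+1-t)\delta\Psi$.
\end{proof}

\section{Second order optimality conditions for singular problems}\label{sec:soc}

We make the following hypotheses on $\uh$.
\begin{enumerate}
\item[(S1)] \emph{Finite structure.} Finitely many points divide $(0,T)$ into open intervals, called arcs. On each arc, either $\uh=u_m$ a.e.\ (lower boundary arc), or $\uh=u_M$ a.e.\ (upper boundary arc), or $u_m<\uh<u_M$ a.e.\ (singular arc). Consecutive arcs are of different types.
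\item[(S2)] \emph{Stationarity and strict complementarity.} $\Lambda>0$ on lower arcs, $\Lambda<0$ on upper arcs, and $\Lambda=0$ on singular arcs. Moreover $\Lambda(0)\ne0$ if the first arc is a boundary arc, and $\Lambda(T)\ne0$ if the last one is.
\end{enumerate}
Let $S$ be the closure of the union of the singular arcs. Let $\TBB$ be the set of junctions between two boundary arcs; it is disjoint from $S$.
\begin{enumerate}
\item[(S3)] \emph{Degenerate switchings.} If $\tau\in\TBB$ and $\dot\Lambda(\tau)=0$, then $R(\tau)>0$.
\end{enumerate}
The \emph{critical space} $\Cr$ consists of the finite real measures carried by $S\cup\TBB$. On it we consider the form
\begin{equation}\label{QL}
\Q_\Lambda(\mu):=\Q(\mu)+\sum_{\tau\in\TBB}\frac{|\dot\Lambda(\tau)|}{u_M-u_m}\,\mu(\{\tau\})^2.
\end{equation}

\subsection{Second order necessary optimality conditions}

\begin{theorem}\label{thm:nec}
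Let {\rm(S1)--(S2)} hold, $k\in\{0,1\}$ and $\alpha\ge0$. Suppose that $F(u)\ge F(\uh)+\frac\alpha2\gamma_k(v)$ for all $u\in\Uad$ with $\|v\|_1$ small. Then
\begin{equation}\label{coer}
\Q_\Lambda(\mu)\ge\alpha\gamma_k(\mu)\quad\text{for all }\mu\in\Cr.
\end{equation}
In turn, \eqref{coer} implies $R\ge\alpha$ on $S$.
\end{theorem}

\begin{proof}
First let $\mu=v_0\dd t+\sum_{\tau\in\TBB}c_\tau\delta_\tau$, where $v_0$ is bounded and vanishes outside $\{u_m+\theta\le\uh\le u_M-\theta\}$ for some $\theta>0$. For small $\eps>0$, add $\eps v_0$ to $\uh$, and move each switching time $\tau$ by $\eps|c_\tau|/(u_M-u_m)$, into the lower arc if $c_\tau>0$ and into the upper arc otherwise. This gives a feasible control $\uh+v_\eps$. We have $\|v_\eps\|_1=O(\eps)$ and $v_\eps/\eps\to\mu$ weakly$*$. Since $\Lambda$ is $C^1$ and vanishes on $S\cup\TBB$,
\[
\frac2{\eps^2}\int_0^T\Lambda v_\eps\dd t\to\sum_{\tau\in\TBB}\frac{|\dot\Lambda(\tau)|}{u_M-u_m}\,c_\tau^2.
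\]
Divide \eqref{expansion} by $\eps^2$. The continuity of $\Q$ and the lower semicontinuity of $\gamma_k$ give \eqref{coer} for this $\mu$. The functions $v_0$ above are dense in $L^1(S)$, so every measure on $S$ is the weak$*$ limit of a sequence of them. This proves \eqref{coer}.

Finally take $\mu=\delta_t-\delta_\tau$ with $t,\tau$ in a singular arc. Then $\gamma_k(\mu)\ge|t-\tau|$. Letting $t\to\tau$ in Lemma \ref{lem:kernel} gives $R(\tau)\ge\alpha$, and this extends to $S$ by continuity.
\end{proof}

\subsection{Variations near a junction}
On a boundary arc feasible variations have a sign. The next lemma uses this to estimate the error made by moving such a variation to the end of the arc.

\begin{lemma}\label{lem:layer}
Let $J\subset[0,T]$ be an open interval of length $\ell$, let $\tau$ be one of its endpoints, and let $v\in L^1(J)$ have constant sign. Set
\[
c_J:=\int_Jv\dd t,\qquad\nu_J:=v\one_J\dd t-c_J\delta_\tau,\qquad e_J:=\gamma_0(\nu_J).
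\]
Then
\begin{gather}
e_J\le\ell c_J^2,\qquad|\Q(\nu_J)-R(\tau)e_J|\le\omega(\ell)e_J,\qquad\gamma_1(\nu_J)\le Ce_J,\label{layer1}\\
\Big\|\int X\dd\nu_J\Big\|_E^2+\Big\|\int Y\dd\nu_J\Big\|_E^2\le\omega(\ell)e_J\label{layer2}
\end{gather}
for $E=H$. Under {\rm(H1)}, \eqref{layer2} also holds for $E=V_{1/2}$.
\end{lemma}

\begin{proof}
The measure $\nu_J$ has total mass zero, and Fubini's theorem gives
\[
e_J=\iint_{J\times J}v(s)v(t)\,d_\tau(s,t)\dd s\dd t.
\]
Here $v(s)v(t)\ge0$. This gives the first bound in \eqref{layer1} and, with Lemma \ref{lem:kernel}, the second.

For $s,t\in J$, estimate the increment of $X$ at the point nearer to $\tau$ in $V^*$, and the other increment in $V$. By \eqref{XY},
\[
|\la X(s)-X(\tau),X(t)-X(\tau)\ra|\le\omega(\ell)\,d_\tau(s,t).
\]
Hence $\|\int_{P\cap J}v\,(X-X(\tau))\dd t\|^2\le\omega(\ell)e_J$ for every interval $P$. Moreover
\[
\int_PX\dd\nu_J=\int_{P\cap J}v\,(X-X(\tau))\dd t+\nu_J(P)X(\tau).
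\]
The same holds for $Y$. Taking $P=[0,T]$ gives \eqref{layer2} for $E=H$. Taking $P=[0,t]$ and $P=(t,T]$, for which $|\nu_J(P)|=|w[\nu_J](t)|$, gives the last bound in \eqref{layer1}.

Under (H1), $X=\sum_jX_j$ with $X_j:=U(0,\cdot)B_j\Psih$, and \eqref{Mj} gives
\begin{equation}\label{Xj}
\|X_j\|_{C(V)}+\|\dot X_j\|_{C(V^*)}\le C\eps_j,\qquad\|\dot X_j\|_{C(H)}\le C\eps_jN_j.
\end{equation}
Let $\omega_j\le C\eps_j$ be the modulus of continuity of $X_j$ in $V$. By \eqref{interp},
\[
|(X_j(s)-X_j(\tau),X_j(t)-X_j(\tau))_{V_{1/2}}|\le C\eps_jN_j\,\omega_j(\ell)\,d_\tau(s,t).
\]
Therefore $\|\int X\dd\nu_J\|_{V_{1/2}}\le Ce_J^{1/2}\sum_j(\eps_jN_j\omega_j(\ell))^{1/2}$. The sum tends to $0$ with $\ell$ by dominated convergence. The proof for $Y$ is the same.
\end{proof}

\subsection{Second order sufficient optimality conditions}

\begin{proposition}\label{prop:quad}
Let {\rm(S1)--(S3)} hold. Let $k=1$, or let $k=0$ and {\rm(H1)} hold. If \eqref{coer} holds with $\alpha>0$, then there is $\beta>0$ such that
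\[
2\int_0^T\Lambda v\dd t+\Q(v)\ge\beta\gamma_k(v)\quad\text{for all $u\in\Uad$ with $\|w\|_\infty$ small.}
\]
\end{proposition}

\begin{proof}
Put $E=H$ if $k=1$, and $E=V_{1/2}$ if $k=0$. By Theorem \ref{thm:nec} and (S3), after decreasing $\alpha$ we have $R\ge\alpha$ on $S$ and at the points of $\TBB$ where $\dot\Lambda$ vanishes.

\emph{Step 1: decomposition.} Let $\ell>0$ be less than half the length of every boundary arc. The constants $C$ below do not depend on $\ell$. For each boundary arc and each of its endpoints in $(0,T)$, take the subinterval $J$ of length $\ell$ adjacent to that endpoint, and call the endpoint $\tau_J$. Let $I$ be the remaining part of the boundary arcs. By (S2), $|\Lambda|\ge\lambda_\ell$ on $I$ for some $\lambda_\ell>0$. With the notation of Lemma \ref{lem:layer},
\[
v=\mu+\sum_J\nu_J+v\one_I,\qquad\mu:=v\one_S\dd t+\sum_Jc_J\delta_{\tau_J}\in\Cr.
\]
Put $\Gamma:=\gamma_k(\mu)+\sum_Je_J$ and $r:=\|v\one_I\|_1$. Since $v$ has a sign on each boundary arc, $r\le C\|w\|_\infty$. By \eqref{layer1} and the triangle inequality,
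\begin{equation}\label{triangle}
\gamma_k(v)\le C(\Gamma+r^2).
\end{equation}

\emph{Step 2: cross terms.} If $t'<t''$, $\nu$ is carried by $[t',t'']$, and $\nu'$ vanishes on $(t',t'')$, then the definition of $K$ gives
\begin{equation}\label{sep}
\Q(\nu',\nu)=-\Re\Big\la\int_{[0,t']}X\dd\nu',\int Y\dd\nu\Big\ra-\Re\Big\la\int X\dd\nu,\int_{[t'',T]}Y\dd\nu'\Big\ra.
\end{equation}
Let $(t',t'')$ be a boundary arc. On it $w[\mu]$ equals a constant $\bar w$, so $\bar w^2\le C\gamma_0(\mu)$. In particular $\mu(\{\tau\})^2\le C\Gamma$ for $\tau\in\TBB$. We claim that
\begin{equation}\label{trace}
\Big\|\int_{[0,t']}X\dd\mu\Big\|_{E^*}^2+\Big\|\int_{[t'',T]}Y\dd\mu\Big\|_{E^*}^2\le C\gamma_k(\mu).
\end{equation}
If $k=1$, the left-hand side equals $\|z[\mu](t)\|^2+\|\zeta[\mu](t)\|^2$ for every $t\in(t',t'')$, and we integrate over the arc. If $k=0$, then \eqref{Xj} and \eqref{interp} show that $\dot X$, and likewise $\dot Y$, is bounded in $V_{1/2}^*$. The two integrals in \eqref{trace} equal
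\[
\bar wX(t')-\int_0^{t'}w[\mu]\dot X\dd t\quad\text{and}\quad w[\mu](T)Y(T)-\bar wY(t'')-\int_{t''}^Tw[\mu]\dot Y\dd t,
\]
and the claim follows.

Combining \eqref{sep}, \eqref{trace} and \eqref{layer2}, we get for $J\ne J'$
\[
|\Q(\mu,\nu_J)|+|\Q(\nu_J,\nu_{J'})|\le\omega(\ell)\Gamma,\qquad|\Q(\mu,v\one_I)|+|\Q(\nu_J,v\one_I)|\le Cr\Gamma^{1/2}.
\]
Also $|\Q(v\one_I)|\le Cr^2$. With \eqref{layer1} and Young's inequality, this yields
\begin{equation}\label{Qlow}
\Q(v)\ge\Q(\mu)+\sum_JR(\tau_J)e_J-\omega(\ell)\Gamma-Cr^2/\ell.
\end{equation}

\emph{Step 3: the first order term.} We have $\Lambda v\ge0$ a.e. Set
\[
\Theta_J:=2\int_J\Lambda v\dd t+(R(\tau_J)-\alpha)e_J.
\]
This is nonnegative if $\tau_J\in S$ or $\dot\Lambda(\tau_J)=0$. Now let $\tau=\tau_J\in\TBB$ with $\dot\Lambda(\tau)\ne0$. Since $|v|\le u_M-u_m$, we have $2\int_J|t-\tau||v|\dd t\ge c_J^2/(u_M-u_m)$. Together with $e_J\le\ell c_J^2$, this gives
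\[
\Theta_J\ge\Big(\frac{|\dot\Lambda(\tau)|}{u_M-u_m}-\omega(\ell)\Big)c_J^2,
\]
and the coefficient is positive for small $\ell$. If $J,J'$ are the two intervals adjacent to $\tau$, then $c_Jc_{J'}\le0$, so $c_J^2+c_{J'}^2\ge\mu(\{\tau\})^2$. It follows that
\[
\sum_J\Theta_J\ge\Q_\Lambda(\mu)-\Q(\mu)-\omega(\ell)\Gamma.
\]

\emph{Step 4: conclusion.} Adding this to \eqref{Qlow} and using \eqref{coer}, we obtain
\[
2\int_0^T\Lambda v\dd t+\Q(v)\ge(\alpha-\omega(\ell))\Gamma+2\lambda_\ell r-Cr^2/\ell.
\]
Fix $\ell$ so small that $\omega(\ell)\le\alpha/2$. If $\|w\|_\infty$, and hence $r$, is small, the right-hand side is at least $\frac\alpha2(\Gamma+r^2)$. We conclude with \eqref{triangle}.
\end{proof}

\begin{theorem}\label{thm:abs}
Assume \eqref{L}, \eqref{data} and {\rm(S1)--(S3)}. Let $k=1$, or let $k=0$ and one of {\rm(H1)}, {\rm(H2)} hold. The following are equivalent.
\begin{enumerate}
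\item[(a$_k$)] There is $\alpha>0$ such that $\Q_\Lambda(\mu)\ge\alpha\gamma_k(\mu)$ for all $\mu\in\Cr$.
\item[(b$_k$)] There are $\beta,\eps>0$ such that $F(u)\ge F(\uh)+\beta D_k(u)$ for all $u\in\Uad$ with $\|u-\uh\|_1\le\eps$.
\item[(c$_k$)] There are $\beta,\eps>0$ such that $F(u)\ge F(\uh)+\beta D_k(u)$ for all $u\in\Uad$ with $\|\Psi[u]-\Psih\|_2\le\eps$.
\end{enumerate}
In particular, each of them implies that $\uh$ is a strong solution.
\end{theorem}

\begin{proof}
Lemma \ref{lem:est}(i) gives (c$_k$)$\Rightarrow$(b$_k$). Theorem \ref{thm:nec} and the last assertion of Proposition \ref{prop:exp} give (b$_k$)$\Rightarrow$(a$_k$).

Assume (a$_k$), with $k=1$, or with $k=0$ and (H1). By Propositions \ref{prop:exp} and \ref{prop:quad}, there is $\beta>0$ such that
\begin{equation}\label{wgrowth}
F(u)\ge F(\uh)+\beta D_k(u)\quad\text{for $u\in\Uad$ with $\|w\|_\infty$ small.}
\end{equation}
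If (c$_k$) fails, there are $u_l\in\Uad$ with $\Psi[u_l]\to\Psih$ in $L^2(H)$ and $F(u_l)<F(\uh)+D_k(u_l)/l$. We may assume that $u_l\to u^*\in\Uad$ weakly$*$. By Lemma \ref{lem:est}(i), applied with $u^*$ as reference control, $\Psi[u_l]\to\Psi[u^*]$ in $C(V)$. So $\Psi[u^*]=\Psih$, and $F(u^*)\le F(\uh)$ because $D_k$ is bounded on $\Uad$.

Subtracting the state equations gives $(u^*-\uh)B\Psih=0$. Thus all controls on the segment $[\uh,u^*]$ have the state $\Psih$. On this segment $F$ is therefore affine, and at most $F(\uh)$. By \eqref{wgrowth}, $u^*=\uh$. But then \eqref{wgrowth} applies to $u_l$ for large $l$, a contradiction.

Finally, under (H2), Lemma \ref{lem:H2} gives (a$_0$)$\Rightarrow$(a$_1$), and (a$_1$)$\Rightarrow$(c$_1$)$\Rightarrow$(c$_0$).
\end{proof}

\section{Application to the Schr\"odinger equation}\label{sec:appl}

\subsection{Statement of the problem}
Let $\Omega\subset\RR^n$ be any nonempty open set. Let $\mathbf a(x)$ be a real symmetric matrix field that is measurable, bounded and uniformly elliptic. We take $H=L^2(\Omega;\CC)$, $V=H^1_0(\Omega;\CC)$ and
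\[
a(y,y')=\int_\Omega\mathbf a\nabla y\cdot\nabla\bar y'\dd x,\qquad By=by,\quad b\in W^{1,\infty}(\Omega;\RR).
\]
The state equation is \eqref{intro-eq} with $\operatorname{div}(\mathbf a\nabla\,\cdot)$ in place of $\Delta$. For $1<s<2$, we denote by $C^s$ the restrictions to $\Omega$ of bounded functions on $\RR^n$ whose gradient is bounded and uniformly $(s-1)$-H\"older. We single out two classes of potentials. The first is
\begin{equation}\label{holder}
\mathbf a\in W^{1,\infty}(\Omega),\quad\text{and}\quad b\in W^{2,\infty}(\Omega)\ \text{ or }\ b\in C^s\text{ for some }s>3/2.
\end{equation}
The second is
\begin{equation}\label{kink}
\mathbf a={\rm Id},\quad\text{and}\quad\Delta b=\beta_0+\sum_{l=1}^{l_0}\beta_l\,\sigma_{\Sigma_l}\ \text{ in }\mathcal D'(\Omega).
\end{equation}
Here $\beta_0\in L^\infty(\Omega)$, $\beta_l\in W^{1,\infty}(\RR^n)$, each $\Sigma_l$ is the boundary of a bounded $C^2$ open subset of $\RR^n$, and $\sigma_{\Sigma_l}$ is its surface measure (the counting measure if $n=1$). The $\Sigma_l$ may cross each other and $\partial\Omega$. For instance, $b=|x_1|$ satisfies \eqref{kink} on any bounded $\Omega$.

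\subsection{Commutators}

\begin{lemma}\label{lem:comm}
Estimate \eqref{L} holds for every $b\in W^{1,\infty}(\Omega)$. Moreover \eqref{holder} implies {\rm(H1)}, and \eqref{kink} implies {\rm(H2)}.
\end{lemma}

\begin{proof}
Estimate \eqref{L} follows from
\begin{equation}\label{m1}
m(y,y')=i\int_\Omega\mathbf a\nabla b\cdot(y\nabla\bar y'-\bar y'\nabla y)\dd x.
\end{equation}

Assume \eqref{holder}. If $b\in W^{2,\infty}(\Omega)$, integration by parts in $H^1_0$ gives
\begin{equation}\label{m2}
m(y,y')=-i\int_\Omega\big(2\mathbf a\nabla b\cdot\nabla y+y\operatorname{div}(\mathbf a\nabla b)\big)\bar y'\dd x,
\end{equation}
so (H1) holds with a single term. If $b\in C^s$, let $b^{(j)}$ be its mollification at scale $2^{-j}$, and put $b_0:=b^{(0)}$ and $b_j:=b^{(j)}-b^{(j-1)}$. Then
\[
\|b_j\|_{W^{1,\infty}}\le C2^{-j(s-1)},\qquad\|D^2b_j\|_\infty\le C2^{j(2-s)}.
\]
Applying \eqref{m1} and \eqref{m2} to $b_j$ gives (H1) with $\eps_j=C2^{-j(s-1)}$ and $N_j=2^j$. The series $\sum_j\eps_jN_j^{1/2}$ converges because $s>3/2$.

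Assume \eqref{kink}. Let $\psi\in H$ with $\|\psi\|\le1$, and $\varphi:=(A-\lambda+i)^{-1}\psi$. We must show that $|m(y,\varphi)|\le C\|y\|_V$ uniformly in $\lambda$ and $\psi$. We have
\begin{equation}\label{quasi}
\|\varphi\|\le1,\qquad\|(A-\lambda)\varphi\|\le1,\qquad\|\nabla\varphi\|^2\le1+\max\{\lambda,0\}.
\end{equation}
This settles the case $\lambda\le1$, so let $\lambda=\kappa^2$ with $\kappa\ge1$. For test functions $y,y'$, formula \eqref{m2} holds with the measure $\Delta b$. It extends to $V$ by continuity of the traces on the $\Sigma_l$, functions being extended by zero. It therefore suffices to bound $\int_\Sigma\beta y\bar\varphi\dd\sigma$, where $(\Sigma,\beta)=(\Sigma_l,\beta_l)$.

Let $\rho:=\operatorname{dist}(\cdot,\Sigma)$. The signed distance is $C^2$ in a neighbourhood of $\Sigma$. Let $\chi$ be the product of $\beta$ with a smooth cutoff that is compactly supported in this neighbourhood and equals $1$ on $\Sigma$. Then $|\nabla\rho|=1$ a.e., and
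\[
\operatorname{div}(\chi\nabla\rho)=2\beta\sigma_\Sigma+\chi_1,\qquad\chi_1\in L^\infty(\RR^n).
\]
For $y,y'\in C_c^\infty(\Omega)$ put $W:=e^{i\kappa\rho}\chi y\in V$. Test the last identity with $i\kappa e^{i\kappa\rho}y\bar y'$, using Green's formula on both sides of $\Sigma$. This gives
\begin{multline*}
2i\kappa\int_\Sigma\beta y\bar y'\dd\sigma+a(W,y')-\kappa^2\la W,y'\ra\\
=\int_\Omega e^{i\kappa\rho}\big\{\nabla(\chi y)\cdot\nabla\bar y'-i\kappa(\chi_1y+\chi\nabla\rho\cdot\nabla y)\bar y'\big\}\dd x.
\end{multline*}
By density this holds for $y,y'\in V$. Take $y'=\varphi$. Then $a(W,\varphi)-\kappa^2\la W,\varphi\ra=\la W,(A-\lambda)\varphi\ra$ is bounded by $C\|y\|$. By \eqref{quasi}, the right-hand side is bounded by $C\kappa\|y\|_V$. Dividing by $\kappa$ ends the proof.
\end{proof}

\subsection{Analysis of optimality conditions}
By \eqref{m1} we have $m(by,y')-m(y,by')=-2i\la(\mathbf a\nabla b\cdot\nabla b)y,y'\ra$. Hence
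\[
R=2\Im\la(\mathbf a\nabla b\cdot\nabla b)\Psih,\ph\ra+\Re\la b^2\Psih,\Psi_d\ra-\Re\la b^2f,\ph\ra.
\]
For $\mathbf a={\rm Id}$ this is the coefficient $R$ of \cite{ABK}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $b\in W^{1,\infty}(\Omega;\RR)$, let the data satisfy \eqref{data}, and let $\uh$ satisfy {\rm(S1)--(S2)}.
\begin{enumerate}
\item[(i)] If $\uh$ is a local solution in $L^1(0,T)$, then $\Q_\Lambda\ge0$ on $\Cr$, and $R\ge0$ on the singular arcs.
\item[(ii)] If {\rm(S3)} holds, then the coercivity condition {\rm(a$_1$)}, the local growth condition {\rm(b$_1$)} and the strong growth condition {\rm(c$_1$)} are equivalent.
\item[(iii)] If {\rm(S3)} and one of \eqref{holder}, \eqref{kink} hold, then the conditions {\rm(a$_0$)}, {\rm(b$_0$)}, {\rm(c$_0$)}, which involve the Goh norm alone, are equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:comm} with Theorem \ref{thm:nec} (for $\alpha=0$) and Theorem \ref{thm:abs}.
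\end{proof}

\begin{remark}
On $L^1(0,T)$, $\Q$ is the Hessian of $F$. For $b\in W^{2,\infty}_0(\Omega)$ it therefore agrees with the Goh-transformed form of \cite[Lemma 6.3]{ABK}. If in addition $\TBB=\emptyset$, the equivalence (a$_0$)$\Leftrightarrow$(b$_0$) is that of \cite[Thm.~7.7(iii)]{ABK}. If $\TBB\ne\emptyset$, the primitives of elements of $\Cr$ are constant on each boundary arc and may jump at the switchings. The sum in \eqref{QL} is the first order cost of these jumps, and it has no counterpart in \cite{ABK}. Being nonnegative, it makes the sufficient condition weaker, and it is with this term that we prove necessity.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Sharpness of the exponent}
The control constructed below contains three frequencies. One excites a high mode of the state, another excites the next mode of the costate, and the third couples these two modes. The second variation does not see this resonance, but the cubic term does.

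\begin{theorem}\label{thm:sharp}
Let $\Omega=(0,\pi)$, $\mathbf a=1$, $f=0$ and $[u_m,u_M]=[-1,1]$. There are $T>0$, $\alpha_1\in\RR$, smooth data satisfying \eqref{data}, and potentials
\[
b^\flat\in C^{3/2},\qquad b^\sharp\in\bigcap_{1<s<3/2}C^s,
\]
such that, for both potentials, $\uh=0$ satisfies {\rm(S1)--(S3)} and {\rm(a$_0$)}. For $b^\flat$, $\uh$ is not a strong solution. For $b^\sharp$, $\uh$ is not a weak solution.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Let $e_j:=\sqrt{2/\pi}\sin jx$ and $\sigma:=-1-i$. Take
\[
\alpha_1=-\tfrac12,\qquad\Psi_0=e_1,\qquad\Psi_d=3i\sigma e^{-it}e_2,\qquad\Psi_{dT}=-\sigma e^{-iT}e_2.
\]
For $\uh=0$ we have $\Psih=e^{-it}e_1$ and $\qh=\sigma e^{-it}e_2$. Given $\kappa\in[1,\infty]$, set
\begin{gather*}
N_l:=10^{l^2},\qquad\kappa_l:=\min\{l,\kappa\},\qquad\beta_l:=\kappa_l^{1/2}N_l^{-3/2},\\
b(x):=1+\cos x+2\sum_{l\ge1}\beta_l\cos N_lx.
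\end{gather*}
The $W^{1,\infty}$ norm of $b$ is bounded independently of $\kappa$. All constants $C$ below are independent of $\kappa$ and $l$. The bound
\[
|b'(x+h)-b'(x)|\le|h|+C\sum_l\kappa_l^{1/2}N_l^{-1/2}\min\{1,N_l|h|\}
\]
shows that $b\in C^{3/2}$ if $\kappa<\infty$, and that $b\in C^s$ for all $s<3/2$ if $\kappa=\infty$. Furthermore
\begin{equation}\label{be}
\begin{aligned}
be_1&=e_1+\tfrac12e_2+\sum_l\beta_l(e_{N_l+1}-e_{N_l-1}),\\
be_2&=\tfrac12e_1+e_2+\tfrac12e_3+\sum_l\beta_l(e_{N_l+2}-e_{N_l-2}).
\end{aligned}
\end{equation}
In particular $\Lambda=\alpha_1+\frac12\Im\bar\sigma=0$. So (S1)--(S3) hold, with one singular arc.

\emph{Step 2: coercivity.} The only modes common to both lines of \eqref{be} are $e_1$ and $e_2$. Hence $\la X(s),Y(t)\ra=\frac{\bar\sigma}2(1+e^{3i(s-t)})$. With $r=t-s$ we get
\[
K(s,t)=\tfrac12(1+\cos3r-\sin3|r|)=1-\tfrac32|r|+K_1(r),
\]
where $K_1\in C^2(\RR)$ and $K_1(0)=0$. Let $w=w[\mu]$ and $h=w(T)$. We have $\iint|t-s|\dd\mu\dd\mu=2\int_0^Tw(h-w)\dd t$. Integrating the term $K_1$ by parts in both variables, we find for $T\le1$
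\[
\big|\Q(\mu)-h^2-3\|w\|_2^2\big|\le C\big(|h|\,\|w\|_1+\|w\|_1^2\big)\le C\sqrt T\,\gamma_0(\mu).
\]
Fix $T$ so small that $\frac12\gamma_0\le\Q\le4\gamma_0$. Then (a$_0$) holds.

\emph{Step 3: the test controls.} Write $N=N_l$ and $\beta=\beta_l$. In this proof $o(\cdot)$ refers to $l\to\infty$. Let
\begin{gather*}
\omega_1:=(N+1)^2-1,\qquad\omega_2:=(N+2)^2-1,\qquad\omega_3:=\omega_2-\omega_1=2N+3,\\
v(t):=\cos\omega_1t+\cos\omega_2t+N^{-1}\cos\omega_3t.
\end{gather*}
Then $|v|\le3$ and $\|w\|_\infty\le CN^{-2}$. Consequently $\Q(v)\le CN^{-4}$ and, by \eqref{goh},
\begin{equation}\label{neg}
\|z\|_{C(V^*)}+\|\zeta\|_{C(V^*)}\le CN^{-2}.
\end{equation}
With $I_j(t):=\int_0^tv(s)e^{i(j^2-1)s}\dd s$, we have
\begin{align*}
z(t)&=-i\sum_j\la be_1,e_j\ra I_j(t)\,e^{-ij^2t}e_j,\\
\zeta(t)&=i\sigma\sum_j\la be_2,e_j\ra\big(I_j(T)-I_j(t)\big)e^{-ij^2t}e_j.
\end{align*}
The bounds on $v$ and $w$ give $|I_j|\le C\min\{1,j^2N^{-2}\}$. Direct integration gives $I_j(t)=t/2+O(1/N)$ for $j=N+1,N+2$, and $I_j(t)=O(1/N)$ for $j=N-1,N-2$. Set
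\[
z^0:=-\tfrac i2\beta t\,e^{-i(N+1)^2t}e_{N+1},\qquad\zeta^0:=\tfrac i2\sigma\beta(T-t)\,e^{-i(N+2)^2t}e_{N+2},
\]
and $|y|_N:=\|y\|_{C(H)}+N^{-1}\|y\|_{C(V)}$. By \eqref{be} and the rapid growth of $N_l$,
\[
|z-z^0|_N+|\zeta-\zeta^0|_N\le C\Big(\frac1{N^2}+\sum_{j<l}\frac{\beta_jN_j^2}{N^2}+\frac\beta N+\sum_{j>l}\frac{\beta_jN_j}N\Big)=o(\beta),
\]
uniformly in $\kappa$. In particular $|z|_N+|\zeta|_N\le C\beta$. Note also that \eqref{L} gives $|m(y,y')|\le CN|y|_N|y'|_N$.

\emph{Step 4: the cubic term.} Since all $N_j$ are even, $\la be_{N+1},e_{N+2}\ra=\frac12$. Thus $m(e_{N+1},e_{N+2})=i\omega_3/2$, and
\[
m(z^0,\zeta^0)=-\tfrac i8\,\bar\sigma\beta^2\omega_3\,t(T-t)e^{i\omega_3t}.
\]
Only the last term of $w$ resonates with $e^{i\omega_3t}$, so
\[
\int_0^Tw(t)\,t(T-t)e^{i\omega_3t}\dd t=\frac1{N\omega_3}\Big(\frac{iT^3}{12}+o(1)\Big).
\]
Replacing $z^0,\zeta^0$ by $z,\zeta$ changes $\int_0^Tw\,m\dd t$ by $o(\beta^2/N)$. As $\beta^2/N=\kappa_lN^{-4}$ and $\Im\bar\sigma=1$,
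\[
\Im\int_0^Tw\,m(z,\zeta)\dd t=\kappa_lN^{-4}\Big(\frac{T^3}{96}+o(1)\Big).
\]
Apply \eqref{ibp} with $y=z$, $y'=\zeta$ and $t=T$. The boundary term vanishes, and the two terms containing $B^2$ are $O(N^{-4})$ by \eqref{neg}. So, for large $l$,
\begin{equation}\label{c3}
\Im\int_0^Tv\la Bz,\zeta\ra\dd t\le N^{-4}\Big(C-\frac{T^3}{100}\kappa_l\Big).
\end{equation}

\emph{Step 5: higher order terms.} Take $u=\theta v$ with $0<\theta\le1/3$, so that $u\in\Uad$. We keep the notation $w,z,\zeta$ for the functions associated with $v$, and write $\delta\Psi=\theta z+\eta$. Then $L\eta=-i\theta vB(\theta z+\eta)$ and $\eta(0)=0$. Gronwall's lemma in $V$, $H$ and $V^*$ gives
\[
|\eta|_N\le C\theta^2\beta,\qquad\|\eta\|_{C(V^*)}\le C\theta^2N^{-2}.
\]
Integrating by parts as in \eqref{ibp},
\[
\int_0^Tv\la B\eta,\zeta\ra\dd t=-\int_0^Tw\big\{m(\eta,\zeta)-i\theta v\la B^2\delta\Psi,\zeta\ra+iv\la\eta,B^2\qh\ra\big\}\dd t.
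\]
The modulus of this is at most $C\theta^2N^{-2}(N\beta^2+\beta^2+N^{-2})\le C\theta^2\kappa_lN^{-4}$. By \eqref{expansion},
\[
F(\theta v)-F(0)=\frac{\theta^2}2\Q(v)+\theta^2\,\Im\int_0^Tv\la B(\theta z+\eta),\zeta\ra\dd t.
\]
With \eqref{c3} we obtain, for large $l$,
\[
N^4\big(F(\theta v)-F(0)\big)\le C\theta^2-\frac{T^3}{100}\kappa_l\theta^3+C\kappa_l\theta^4.
\]
For $\theta=\kappa_l^{-1/2}$ the right-hand side equals $2C\kappa_l^{-1}-\frac{T^3}{100}\kappa_l^{-1/2}$. Hence there is $\kappa^*\ge9$, independent of $\kappa$, such that $u_l:=\kappa_l^{-1/2}v$ is feasible and $F(u_l)<F(0)$ whenever $l$ is large and $\kappa_l\ge\kappa^*$.

Let $b^\flat$ correspond to $\kappa=\kappa^*$. Then $u_l\to0$ weakly$*$, so $\Psi[u_l]\to\Psih$ in $C(V)$ by Lemma \ref{lem:est}(i), and $\uh$ is not a strong solution. Let $b^\sharp$ correspond to $\kappa=\infty$. Then $\|u_l\|_\infty\le3l^{-1/2}\to0$, and $\uh$ is not a weak solution.
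\end{proof}

\subsection{Existence of singular arcs}
We return to the general setting of Section \ref{sec:appl}. The last result shows that the equivalent conditions of Theorem \ref{thm:main} can be met with any finite arrangement of arcs.

\begin{proposition}\label{prop:exist}
Let $b\in W^{1,\infty}(\Omega)$ be positive a.e., $f=0$, $\alpha_1=0$ and $\Psi_0\in V\setminus\{0\}$. Let $\uh$ satisfy {\rm(S1)}. Then there are $\Psi_d\in C(V)$, $\Psi_{dT}\in V$ and $\beta>0$ such that {\rm(S2)--(S3)} hold and
\[
F(u)\ge F(\uh)+\beta D_1(u)\quad\text{for all }u\in\Uad.
\]
In particular $\uh$ is the unique solution of \eqref{P}.
\end{proposition}

\begin{proof}
Choose a real $c\in C^1([0,T])$ with the signs that (S2) prescribes for $\Lambda$, and with $\dot c\ne0$ on $\TBB$. Scale it so that $\|c\|_\infty\|b\|_\infty(u_M-u_m)\le\frac12$. Set
\[
\Psi_d:=(1-i\dot c)\Psih,\qquad\Psi_{dT}:=(1+ic(T))\Psih(T).
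\]
Then $\ph=-ic\Psih$ and $\Lambda=c\rho$, where $\rho:=\la b\Psih,\Psih\ra$ is positive and $C^1$. So (S2) holds, and (S3) is void.

Expanding the squares in $F$ and integrating $\ddt\la\delta\Psi,\ph\ra$, we get
\[
F(u)-F(\uh)=\frac12\|\delta\Psi\|_2^2+\frac12\|\delta\Psi(T)\|^2+\int_0^Tcv\,\Re\la b\Psi,\Psih\ra\dd t.
\]
Here $cv\ge0$, and
\[
2\Re\la b\Psi,\Psih\ra=\la b\Psi,\Psi\ra+\la b\Psih,\Psih\ra-\la b\,\delta\Psi,\delta\Psi\ra\ge-\|b\|_\infty\|\delta\Psi\|^2.
\]
Hence $F(u)-F(\uh)\ge\frac14\mathcal E$, where $\mathcal E:=\|\delta\Psi\|_2^2+\|\delta\Psi(T)\|^2$. It remains to show that $D_1(u)\le C\mathcal E$.

We have $\ddt\la\delta\Psi,\Psih\ra=-iv\rho-iv\la b\,\delta\Psi,\Psih\ra$. Dividing by $\rho$ and integrating by parts gives $|w(t)|\le C(\|\delta\Psi(t)\|+\|\delta\Psi\|_2)$. So $\gamma_0(v)\le C\mathcal E$. Finally $y:=p+ic\Psi=\delta p+ic\,\delta\Psi$ solves
\[
L_uy=-(1-i\dot c)\delta\Psi,\qquad y(T)=(1+ic(T))\delta\Psi(T).
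\]
Therefore $\|\delta p\|_2^2\le C\mathcal E$, which completes the proof.
\end{proof}

\end{document}
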